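\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Pp}{\Pi^{\perp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Online jump and kink detection under polynomial trends:\\ The price of a growing degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In segmented linear regression with $n$ equispaced Gaussian observations and a fixed minimal change size, the online minimax rate is $r=\log(n)/n$ for a jump and $r=(\log(n)/n)^{1/3}$ for a kink. Both are within a logarithmic factor of the offline rate. We determine how far this extends when the baseline is an unknown polynomial of degree $p=p_n$. If its coefficients are unrestricted, the online minimax rate is $\min\{1,\,r+p^2r^2\}$. For $pr\to0$ we find the exact asymptotic minimax risk, which is given by Bessel functions. The offline rates $n^{-1}$ and $n^{-1/3}$ remain unchanged for all $p\le c/r$, with $c$ a small constant. The gap between online and offline estimation can therefore be polynomial in $n$, and at $p=\lfloor c/r\rfloor$ no online detector is uniformly consistent. If the trend is bounded by $e^B$, where $2\log n\le B\le p$ and $pr\to0$, the online rate is $r+pBr^2$.
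\end{abstract}

\noindent Keywords: Sequential detection, minimax lower bound, polynomial trend, discrete Chebyshev polynomials, Bessel functions.

\medskip
\noindent MSC2020 subject classifications: Primary 62L12, 62C20; secondary 41A10, 33C45.

\section{Introduction}

A monitored process rarely has a flat baseline. Usually a trend is fitted and the residuals are watched for a change. A flexible trend absorbs part of the change, so flexibility is paid for with delay. This paper computes the price for polynomial trends.

Our starting point is the work of \citet{HLM25} on linear baselines. They find the minimax rates at which a stopping time can locate a jump or a kink, and attain them with a detector called FLOC. They observe that these rates differ from the offline ones only by logarithmic factors, and they leave the extension to piecewise polynomial signals open. We keep their risk and their two classes of changes, and let the degree of the baseline grow. Their rates survive up to a sharp threshold on the degree. Beyond it, online detection deteriorates while offline estimation does not.

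\subsection{Model and main results}

We observe
\begin{equation}\label{eq:model}
X_i=q(i/n)+g_\theta(i/n)+\varepsilon_i,\quad i=1,\dots,n,\qquad
g_\theta(t)=\bigl(a+b(t-\tau)\bigr)\I(t>\tau).
\end{equation}
The $\varepsilon_i$ are independent standard Gaussian variables, $\theta=(\tau,a,b)$, and the trend $q$ is an unknown element of $\mathcal P_p$, the polynomials of degree at most $p=p_n\ge1$. For a fixed $\delta\in(0,1/2)$, the classes of \emph{jumps} and \emph{kinks} are
\[
\Theta_0=\{\theta:\delta\le\tau\le1-\delta,\ |a|\ge\delta\},\qquad
\Theta_1=\{\theta:\delta\le\tau\le1-\delta,\ |a|<\delta,\ |b|\ge\delta\}.
\]
For $p=1$ this is exactly the model of \citet{HLM25}. An \emph{online detector} is a random variable $\hat\tau$ such that $n\hat\tau\in\{1,\dots,n\}$ is a stopping time of the observations. For $\nu\in\{0,1\}$ let
\[
R_\nu(n,p)=\inf_{\hat\tau\text{ online}}\ \sup_{q\in\mathcal P_p,\ \theta\in\Theta_\nu}\E_{q,\theta}\bigl[(\hat\tau-\tau)^2\bigr],
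\]
and let $R_\nu^{\rm off}(n,p)$ be the same quantity with the infimum taken over all estimators. By the \emph{rate} we mean the order of the square root of the risk. Throughout,
\[
\kappa=2\nu+1,\qquad r=\Bigl(\frac{\log n}{n}\Bigr)^{1/\kappa},\qquad \rho=r+p^2r^2 .
\]
\citet{HLM25} show that $R_\nu(n,1)^{1/2}\asymp r$. We prove the following; see also Table~\ref{tab:rates}.
\begin{enumerate}[label=\roman*.]
\item For every sequence of degrees, $R_\nu(n,p)^{1/2}\asymp\min\{1,\rho\}$. Thus the rate $r$ is attainable if and only if $p=\mathcal O(r^{-1/2})$. For $pr\to0$ we determine the risk up to a factor $1+o(1)$ (Theorems~\ref{th:upper} and~\ref{th:lower}, Corollary~\ref{cor}).
\item Offline, the rate is $n^{-1/\kappa}$ for all $p\le c/r$, where $c=c(\delta)>0$ (Theorem~\ref{th:off}). At the end of this range a jump can be located offline to within $\mathcal O(1)$ observations, whereas every online detector has a worst-case error of order $n$ observations.
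\item If $|q|\le e^B$ on $[0,1]$, with $2\log n\le B\le p$ and $pr\to0$, the online rate is $r+pBr^2$ (Theorem~\ref{th:bounded}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Minimax rates under an unrestricted trend of degree $p\le c/r$.}\label{tab:rates}
\smallskip
\begin{tabular}{llll}\toprule
& online & offline & online rate as for $p=1$ iff\\\midrule
Jump & $\frac{\log n}{n}+p^2\bigl(\frac{\log n}{n}\bigr)^2$ & $n^{-1}$ & $p=\mathcal O\bigl((n/\log n)^{1/2}\bigr)$\\[4pt]
Kink & $\bigl(\frac{\log n}{n}\bigr)^{1/3}+p^2\bigl(\frac{\log n}{n}\bigr)^{2/3}$ & $n^{-1/3}$ & $p=\mathcal O\bigl((n/\log n)^{1/6}\bigr)$\\\bottomrule
\end{tabular}
\end{table}

For example, a kink under a trend of degree $n^{1/4}$ is located offline at rate $n^{-1/3}$, but online only at rate $n^{-1/6}(\log n)^{2/3}$.

The informal reason is that an online detector always works at the edge of its data. In the middle of an interval, polynomials of degree $p$ resolve features of length $1/p$. At a distance $h\ge p^{-2}$ from an endpoint they resolve features of the shorter length $\sqrt h/p$. A recent change is therefore absorbed by the trend until $\sqrt h/p$ reaches $r$, that is, until $h\asymp p^2r^2$.

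\subsection{Related work}

\paragraph{Minimax optimality} The closest work is \citet{HLM25}, which uses the quadratic risk for stopping times of \citet[Chapter~6]{KK11}. Optimal detection in linear regression under run length constraints goes back to \citet{Yao93} and \citet{YKP99}. The offline rates for $p=1$ are given by \citet{Che21}. For polynomials of fixed degree, offline testing and localization are studied by \citet{AHHK08}, \citet{YCX22} and \citet{GF23}. We know of no minimax result for online detection with a growing degree.

\paragraph{Techniques} Selecting a time window with a small alarm probability is a standard step in sequential lower bounds \citep{Lai98,KK11,HLM25}. The lower bound of \citet{HLM25} fixes the baseline at zero and so cannot depend on $p$. We let the baseline vary with the change point, and mix over many change points within one window. For the mixture we use the truncated second moment method \citep{IS03}. That polynomials approximate better near an endpoint is the classical Nikolskii--Timan effect \citep[Chapter~8]{DL93}, and our Bessel limit is a discrete form of the Mehler--Heine formula \citep{Sze75}. Our offline estimator is a coarse-to-fine search in the spirit of \citet{Rai98}. The bounded trends are built from Jackson kernels \citep{DL93} and fast decreasing polynomials \citep[cf.][]{IT90}.

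\subsection{Organization and notation}

Section~\ref{s:upper} gives the upper bounds and Section~\ref{s:lower} the lower bounds. The proofs are in Section~\ref{s:proofs}, and Section~\ref{s:dis} contains a discussion.

We write $x\lesssim y$ if $x\le Cy$ for all large $n$, $x\asymp y$ if also $y\lesssim x$, and $x\sim y$ if $x/y\to1$. The norm $\|\cdot\|$ is Euclidean, and $J_j$ is the Bessel function of the first kind of order $j$. On $\R^N$, $\Pi$ is the orthogonal projection onto the polynomials of degree at most $p$ in $i=1,\dots,N$, and $\Pp=I-\Pi$. We use the vectors
\[
e_m(i)=\I(i=m),\qquad s_m(i)=\I(i>m),\qquad u_m(i)=(i-m)_+ .
\]

\section{Detection with a refitted trend: Statistical theory}\label{s:upper}

\subsection{The critical delay}

For $z>0$, and by continuity for $z=0$, define
\[
G(z)=\begin{pmatrix}J_0(z)^2+J_1(z)^2& 2J_1(z)^2/z^2\\[2pt] 2J_1(z)^2/z^2& 4\bigl(J_1(z)^2+J_2(z)^2\bigr)/(3z^2)\end{pmatrix},
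\]
with rows and columns indexed by $0$ and $1$. Put
\[
\Psi_\nu(z)=\min_{x\in\R^2:\,x_\nu=1}x^\top G(z)x=\frac{\det G(z)}{G_{1-\nu,1-\nu}(z)},\qquad
\En(h,t)=n\delta^2h^\kappa\,\Psi_\nu\bigl(2p\sqrt{h/t}\bigr).
\]
We shall see that $\En(h,t)$ is asymptotically the smallest energy that a change at time $t-h$ leaves in the residuals at time $t$. Suppose that $pr\to0$. The \emph{critical delay} $h_n$ is the solution of
\begin{equation}\label{eq:hn}
\En(h_n,\delta)=2L,\qquad L=\log\frac{1}{r\rho^2}.
\end{equation}
Since $r\le\rho\to0$, we have $L\asymp\log n$. By Lemma~\ref{l:G} below, $h_n$ exists and is unique for large $n$, and $h_n\asymp\rho$.

\subsection{Risk bounds}

Let $F=\lceil nr/\log n\rceil$, and let $\mathcal M$ be the set of multiples of $F$ in $(\delta n-F,(1-\delta)n]$. For $m\in\mathcal M$ and a lag $D$, let $T(m,D)$ be the norm of the projection of $(X_1,\dots,X_{m+D})$ onto the span of $\Pp s_m$ and $\Pp u_m$ in $\R^{m+D}$. Thus $T(m,D)^2$ is the drop in the residual sum of squares when a change at $m$ is added to the polynomial fit. For constants $\epsilon,\eta,\Lambda>0$, put $D_1=\lceil(1+\epsilon)nh_n\rceil$, $D_2=\lceil\Lambda nh_n\rceil$ and
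\begin{equation}\label{eq:det}
\hat\tau=\min\Bigl\{\frac{m+D_j}{n}:\ m\in\mathcal M,\ j\in\{1,2\},\ T(m,D_j)^2\ge2(1+\eta)L\Bigr\},
\end{equation}
with $\hat\tau=1$ if the set is empty. For large $n$ this is an online detector.

\begin{theorem}\label{th:upper}
Assume model \eqref{eq:model}, $\nu\in\{0,1\}$ and $pr\to0$. For every $\epsilon>0$ there are $\eta,\Lambda>0$ such that the detector \eqref{eq:det} satisfies
\[
\limsup_{n\to\infty}\ \sup_{q\in\mathcal P_p,\ \theta\in\Theta_\nu}h_n^{-2}\,\E_{q,\theta}\bigl[(\hat\tau-\tau)^2\bigr]\le(1+\epsilon)^2 .
\]
\end{theorem}

Offline, the term $p^2r^2$ does not appear.

\begin{theorem}\label{th:off}
Assume model \eqref{eq:model} and $\nu\in\{0,1\}$. There is $c=c(\delta)>0$ such that $R^{\rm off}_\nu(n,p)\asymp n^{-2/\kappa}$ whenever $1\le p\le c/r$.
\end{theorem}

\section{Lower risk bounds}\label{s:lower}

Our main result is that no stopping time improves on the critical delay, even by a constant factor.

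\begin{theorem}\label{th:lower}
Assume model \eqref{eq:model}, $\nu\in\{0,1\}$ and $pr\to0$. Then
\[
\liminf_{n\to\infty}\,h_n^{-2}R_\nu(n,p)\ge1 .
\]
Together with Theorem~\ref{th:upper}, this gives $R_\nu(n,p)\sim h_n^2$.
\end{theorem}

\begin{corollary}\label{cor}
Assume model \eqref{eq:model} and $\nu\in\{0,1\}$. For every sequence $p\ge1$ we have $R_\nu(n,p)^{1/2}\asymp\min\{1,r+p^2r^2\}$. More precisely:
\begin{enumerate}[label=\roman*.]
\item If $p^2r\to\zeta\in[0,\infty)$, then $R_\nu(n,p)^{1/2}\sim xr$, where $x$ solves
\[
\delta^2x^\kappa\,\Psi_\nu\bigl(2\sqrt{\zeta x/\delta}\bigr)=6/\kappa .
\]
The solution is $(24/\delta^2)^{1/\kappa}$ for $\zeta=0$ and is strictly larger for $\zeta>0$.
\item If $p^2r\to\infty$ and $pr\to0$, then
\[
R_\nu(n,p)^{1/2}\sim\frac{p^2}{\delta}\Bigl(\frac{2\pi\kappa L}{n\delta^2}\Bigr)^{2/\kappa}.
\]
\item If $\liminf pr>0$, then $\liminf R_\nu(n,p)>0$.
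\end{enumerate}
\end{corollary}

These bounds also matter when the true trend is harmless. Suppose that a detector is unaffected by adding an element of $\mathcal P_p$ to the data. This holds for every procedure that uses only least squares residuals or recursive residuals of degree $p$. Its risk does not depend on $q$, so it obeys the lower bounds already for $q=0$, that is, on the segmented linear signals of \citet{HLM25}.

A detector without this invariance can do better if the size of the trend is bounded. Let $R_\nu(n,p,B)$ be the online minimax risk when $q\in\mathcal P_p$ is restricted by $\sup_{[0,1]}|q|\le e^B$.

\begin{theorem}\label{th:bounded}
Assume model \eqref{eq:model}, $\nu\in\{0,1\}$, $pr\to0$ and $2\log n\le B=B_n\le p$. Then
\[
R_\nu(n,p,B)^{1/2}\asymp r+pBr^2 .
\]
\end{theorem}

In this range, trends of size $e^p$ are as harmful as unrestricted ones. Trends of size polynomial in $n$ cost at most an additional factor $\log n$.

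\section{Proofs}\label{s:proofs}

The lemmas are stated for arbitrary sequences. Their error terms are therefore uniform over any set of parameters on which their hypotheses hold uniformly.

\subsection{The function \texorpdfstring{$\En$}{E}}

\begin{lemma}\label{l:G}
\begin{enumerate}[label=\roman*.]
\item Uniformly in $z\ge0$ and $x\in\R^2$,
\[
x^\top G(z)x\asymp x_0^2(1+z)^{-1}+x_1^2(1+z)^{-3}.
\]
The function $\Psi_\nu$ is strictly decreasing and $\Psi_\nu(0)=1/(4\kappa)$. As $z\to\infty$, $G_{01}(z)=\mathcal O(z^{-3})$ and $\Psi_\nu(z)\sim G_{\nu\nu}(z)\sim(2/z)^\kappa/(\pi\kappa)$.
\item For $K>1$ there is $\Gamma(K)>1$, independent of $n,p,h,t$, with $\Gamma(K)\to\infty$ as $K\to\infty$ and
\[
\En(Kh,t)\ge\Gamma(K)\,\En(h,t),\qquad \En(h,t)\le\En(h,Kt)\le K^\kappa\En(h,t).
\]
\item If $pr\to0$, then \eqref{eq:hn} has a unique solution for large $n$. It satisfies $h_n/(1+p\sqrt{h_n})\asymp r$ and $h_n\asymp\rho$.
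\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(z)=\operatorname{diag}(z,z^3)\,G(z)\operatorname{diag}(z,z^3)$ and
\begin{equation}\label{eq:v}
v(z)=\int_0^1\binom{1}{1-y}J_0(z\sqrt y)\,dy=\binom{2J_1(z)/z}{4J_2(z)/z^2},\qquad \tilde v(z)=\binom{J_0(z)}{2zJ_1(z)} .
\end{equation}
The identities $(z^jJ_j)'=z^jJ_{j-1}$, $(z^{-j}J_j)'=-z^{-j}J_{j+1}$ and $J_0+J_2=2J_1/z$ give
\begin{equation}\label{eq:Gprime}
G'(z)=-\frac z2\,v(z)v(z)^\top,\qquad H'(z)=2z\,\tilde v(z)\tilde v(z)^\top,\qquad G(0)=\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}.
\end{equation}
The two entries of $v$ are analytic and not proportional, and the same holds for $\tilde v$. Hence $G(z)-G(z')$ and $H(z')-H(z)$ are positive definite for $z<z'$. As $H(0)=0$, every $G(z)$ is positive definite. Part~i follows from continuity and from $J_j(z)^2+J_{j+1}(z)^2\sim2/(\pi z)$.

The function $\Phi(z)=z^{2\kappa}\Psi_\nu(z)=\min_{x_\nu=1}x^\top H(z)x$ is strictly increasing, and
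\[
\En(h,t)=n\delta^2\Bigl(\frac t{4p^2}\Bigr)^\kappa\Phi\bigl(2p\sqrt{h/t}\bigr).
\]
The ratio $\Phi(\sqrt Kz)/\Phi(z)$ is continuous, exceeds $1$, and tends to $K^\kappa$ as $z\to0$ and to $K^{\kappa/2}$ as $z\to\infty$. Its infimum $\Gamma(K)$ therefore exceeds $1$. Since $\Phi(z)\asymp z^{2\kappa}(1+z)^{-\kappa}$, we also have $\Gamma(K)\gtrsim K^{\kappa/2}$. The bounds in $t$ hold because $\Psi_\nu$ decreases and $\Phi$ increases.

Finally, $\En(\cdot,\delta)$ increases continuously from $0$ to $\infty$, which gives existence and uniqueness. By part~i, \eqref{eq:hn} implies $n\bigl(h_n/(1+p\sqrt{h_n})\bigr)^\kappa\asymp\log n$. Thus $h_n\asymp r+pr\sqrt{h_n}$, and so $h_n\asymp\rho$.
\end{proof}

\subsection{Residuals of a step and a ramp}

Put $c_i=i(N-i)$ and $\Delta f(i)=f(i+1)-f(i)$. Define the symmetric operator $A$ on $\R^N$ by
\[
Af(i)=c_{i-1}\Delta f(i-1)-c_i\Delta f(i),\qquad\text{so that}\qquad \ip{f}{Ag}=\sum_{i=1}^{N-1}c_i\,\Delta f(i)\,\Delta g(i).
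\]
No boundary values are needed, because $c_0=c_N=0$. The operator maps polynomials of degree at most $k$ to such polynomials, and multiplies the coefficient of $i^k$ by $\lambda_k=k(k+1)$. Hence the orthonormal polynomials $\phi_0,\dots,\phi_{N-1}$ on $\{1,\dots,N\}$ satisfy $A\phi_k=\lambda_k\phi_k$, and $A$ commutes with $\Pi$. Direct computation gives
\begin{equation}\label{eq:A}
\ip{s_m}{Af}=c_m\Delta f(m),\qquad (A-2)u_m=-c_me_m+(2m-1-N)s_m .
\end{equation}
Write $\Delta^2f(i)=f(i+1)-2f(i)+f(i-1)$. Expanding the squares and using $c_{i-1}+c_{i+1}=2c_i-2$, we also get
\begin{equation}\label{eq:second}
\sum_{i=2}^{N-1}c_{i-1}c_i\bigl(\Delta^2f(i)\bigr)^2=\|Af\|^2-2\ip f{Af}\le\|Af\|^2 .
\end{equation}

The next lemma covers degrees far beyond $\sqrt N$, where the $\phi_k$ cannot be replaced by Legendre polynomials. It avoids their pointwise asymptotics by working with the resolvent of $A$.

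\begin{lemma}\label{l:bulk}
Let $\sigma=\sqrt{\lambda_p/c_m}$. If $\sigma\to0$ and $\sigma\min\{m,N-m\}\to\infty$, then
\begin{equation}\label{eq:bulk}
\|\Pp s_m\|^2\sim\frac1{\pi\sigma},\qquad \|\Pp u_m\|^2\sim\frac1{3\pi\sigma^3},\qquad \ip{\Pp s_m}{\Pp u_m}=o(\sigma^{-2}).
\end{equation}
Moreover, with absolute constants,
\begin{equation}\label{eq:low}
\|A\Pi s_m\|\lesssim c_m\sigma^{3/2},\qquad \|A\Pi u_m\|\lesssim c_m\sigma^{1/2}+N^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
The hypotheses imply $p\to\infty$ and $c_m\sigma/N\to\infty$. They also imply that, for fixed $K$, $c_i/c_m\to1$ uniformly over $|i-m|\le 2K/\sigma$. Put $\omega_k=\sqrt{\lambda_k/\lambda_p}$. Let $\mu_0$ and $\mu_1$ be the measures with masses $\sigma\omega_k^2\ip{s_m}{\phi_k}^2$ and $\sigma^{-1}\phi_k(m)^2$, respectively, at $\omega_k$.

\emph{Step 1: a variational problem.} Fix $\xi>0$ and put $\gamma=1/(\xi\sigma)\to\infty$. Let $W_-$ be the minimum of
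\[
\sum_i f(i)^2+\gamma^2\sum_i\frac{c_i}{c_m}\bigl(\Delta f(i)\bigr)^2
\]
over functions on $\{1,\dots,m\}$ with $f(m)=1$. Let $W_+$ be its minimum over functions on $\{m+1,\dots,N\}$ with $f(m+1)=1$. We claim that $W_\pm\sim\gamma$.

Let $K\ge1$. Take the function equal to $\sinh(\xi(K-\sigma j)_+)/\sinh(\xi K)$ at distance $j$ from the pinned site. A Riemann sum shows that $W_\pm\le(1+o(1))\gamma\coth(\xi K)$. Consequently the minimizer has $f(i)^2=\mathcal O(1/K)$ at some site $i$ within distance $K/\sigma$ of the pinned site. Sum the inequality
\[
\tfrac12(x^2+y^2)+\gamma^2(x-y)^2\ge\gamma|x^2-y^2|
\]
over the pairs of neighbouring values between the two sites. This gives $W_\pm\ge(1-o(1))\gamma(1-\mathcal O(1/K))$. Letting $K\to\infty$ proves the claim.

\emph{Step 2: convergence of the measures.} We evaluate two minima, first in the eigenbasis and then by splitting at the edge between $m$ and $m+1$:
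\begin{align*}
\min_f\Bigl\{\|s_m-f\|^2+\frac{\ip f{Af}}{\xi^2\lambda_p}\Bigr\}
&=\frac1\sigma\int\frac{d\mu_0(\omega)}{\xi^2+\omega^2}
=\Bigl(\frac1{W_-}+\frac1{W_+}+\frac1{\gamma^2}\Bigr)^{-1}\sim\frac\gamma2,\\
\min_{f(m)=1}\Bigl\{\|f\|^2+\frac{\ip f{Af}}{\xi^2\lambda_p}\Bigr\}
&=\Bigl(\sigma\xi^2\int\frac{d\mu_1(\omega)}{\xi^2+\omega^2}\Bigr)^{-1}
=W_-+\Bigl(\frac1{W_+}+\frac1{\gamma^2}\Bigr)^{-1}\sim2\gamma .
\end{align*}
For $j=0,1$ and all $\xi>0$ it follows that
\[
\int\frac{d\mu_j(\omega)}{\xi^2+\omega^2}\to\frac1{2\xi}=\frac1\pi\int_0^\infty\frac{d\omega}{\xi^2+\omega^2}.
\]
By partial fractions and the Stone--Weierstrass theorem, the functions $(1+\omega^2)/(\xi^2+\omega^2)$ span a dense subspace of $C[0,\infty]$. Hence $d\mu_j/(1+\omega^2)$ converges weakly on $[0,\infty]$ to $d\omega/(\pi(1+\omega^2))$. The limit has no atom at $\omega=1$.

\emph{Step 3: conclusion.} Since $k>p$ if and only if $\omega_k>1$,
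\[
\|\Pp s_m\|^2=\sigma^{-1}\int_{\omega>1}\omega^{-2}\,d\mu_0\sim\frac1{\pi\sigma}.
\]
By \eqref{eq:A}, $\Pp u_m=-c_m(A-2)^{-1}\Pp e_m+(2m-1-N)(A-2)^{-1}\Pp s_m$. The first term has squared norm
\[
(1+o(1))\,\sigma^{-3}\int_{\omega>1}\omega^{-4}\,d\mu_1\sim\frac1{3\pi\sigma^3}.
\]
The second has norm $\mathcal O(N\lambda_p^{-1}\sigma^{-1/2})=o(\sigma^{-3/2})$.

For the inner product, fix $\epsilon\in(0,1)$ and let $j=\lfloor\epsilon/\sigma\rfloor$. Then $u_m-js_m=u_{m+j}-f$ with $\|f\|^2\le j^3$. Apply $\Pp$, take squared norms, and use the asymptotics just proved at $m$ and at $m+j$. This yields
\[
2j\,\ip{\Pp s_m}{\Pp u_m}=\bigl(o(1)+\mathcal O(\epsilon^{3/2})\bigr)\sigma^{-3}.
\]
Letting $\epsilon\to0$ completes the proof of \eqref{eq:bulk}.

Finally, $\|A\Pi s_m\|^2\le\lambda_p^2\sigma^{-1}\mu_0[0,1]\lesssim c_m^2\sigma^3$ and $\|\Pi e_m\|^2=\sigma\mu_1[0,1]\lesssim\sigma$. By \eqref{eq:A}, the entries of $Au_m+c_me_m$ are bounded by $N$. This proves \eqref{eq:low}.
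\end{proof}

\begin{lemma}\label{l:gram}
Let $m=N-D$, $z=2p\sqrt{D/N}$ and $\ell=D/(1+z)$. If $D/N\to0$ and $\ell\to\infty$, then, uniformly in $(\alpha,\beta)\neq0$ and with $x=(\alpha,\beta D)^\top$,
\[
\|\Pp(\alpha s_m+\beta u_m)\|^2\sim D\,x^\top G(z)x\asymp\alpha^2\ell+\beta^2\ell^3 .
\]
\end{lemma}

\begin{proof}
The second relation is Lemma~\ref{l:G}.i. For the first, we may pass to a subsequence on which $z\to\infty$ or $z$ is bounded. If $z\to\infty$, then $\sigma\sim z/(2D)$, so $\sigma\to0$ and $\sigma D\to\infty$. The claim follows from \eqref{eq:bulk} and Lemma~\ref{l:G}.i.

Let $z$ be bounded. Then $D\to\infty$ and $p^2/N\to0$. The $\phi_k$ are Hahn polynomials with both parameters zero \citep[Section~9.5]{KLS10}. Explicitly, up to sign, $\phi_k(N-y)=\sqrt{w_k}\,Q_k(y)$, where
\[
w_k=\frac{2k+1}N\prod_{j=1}^k\frac{N-j}{N+j},\qquad
Q_k(y)=\sum_{j=0}^k\frac{(-1)^j}{(j!)^2}\prod_{l=0}^{j-1}\frac{(\lambda_k-\lambda_l)(y-l)}{N-1-l}.
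\]
Consider $k\le p$ and integers $0\le y<D$. The $j$th term of $Q_k(y)$ is bounded by $C^j/(j!)^2$. For fixed $l$, the corresponding factor equals $\lambda_ky/N+o(1)$ uniformly. By dominated convergence,
\[
Q_k(y)=J_0\bigl(z_k\sqrt{y/D}\bigr)+o(1),\qquad z_k=2\sqrt{\lambda_kD/N},
\]
uniformly in $k$ and $y$. With $v$ from \eqref{eq:v}, it follows that
\[
\ip{\alpha s_m+\beta u_m}{\phi_k}=\sqrt{w_k}\,D\bigl(x^\top v(z_k)+o(\|x\|)\bigr).
\]
The point $z_k$ lies in $I_k=2\sqrt{D/N}\,[k,k+1]$, and $Dw_k\sim(2k+1)D/N=\int_{I_k}(t/2)\,dt$ uniformly. The lengths of the $I_k$ tend to zero. Summing over $k\le p$ and using \eqref{eq:Gprime},
\[
\frac1D\|\Pi(\alpha s_m+\beta u_m)\|^2=\int_0^z\frac t2\bigl(x^\top v(t)\bigr)^2dt+o(\|x\|^2)=x^\top\bigl(G(0)-G(z)\bigr)x+o(\|x\|^2).
\]
Also $D^{-1}\|\alpha s_m+\beta u_m\|^2=x^\top G(0)x+o(\|x\|^2)$. Subtract, and recall that $G(z)$ is uniformly positive definite for bounded $z$.
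\end{proof}

The last lemma of this subsection shows that most pairs of change points leave nearly orthogonal residuals.

\begin{lemma}\label{l:frame}
Let $D<N\le p^2D$ and $f=\Pp f$. Then
\[
\sum_{m=N-D}^{N-1}\ip{s_m}f^2\le\frac{DN}{p^2}\|f\|^2,\qquad
\sum_{m=N-D}^{N-1}\ip{u_m}f^2\le4\Bigl(\frac{DN}{p^2}\Bigr)^2\|f\|^2 .
\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:A} to $A^{-1}f$ gives
\[
\sum_{m=1}^{N-1}\ip{s_m}f^2/c_m=\ip f{A^{-1}f}\le\|f\|^2/p^2.
\]
As $c_m\le DN$ for $m\ge N-D$, the first bound follows. Next let $\tilde f=(A-2)^{-1}f$, so that $\|\tilde f\|\le\|f\|/p^2$. By \eqref{eq:A}, $\ip{u_m}f=-c_m\tilde f(m)+(2m-1-N)\ip{s_m}{\tilde f}$. The second sum is therefore at most
\[
\bigl(2(DN)^2+2N^2DN/p^2\bigr)\|\tilde f\|^2\le4(DN)^2\|\tilde f\|^2.\qedhere
\]
\end{proof}

\subsection{The online minimax risk}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Choose $\eta\in(0,1)$ with $\Gamma(1+\epsilon)\ge1+2\eta$, and $\Lambda$ with $\Gamma(\Lambda)\ge16$. The statistics $T(m,D)$ do not depend on $q$.

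If $m+D_j\le n\tau$, then $T(m,D_j)^2$ has the $\chi^2_2$ distribution. Since $|\mathcal M|\lesssim\log(n)/r$,
\[
\P(\hat\tau<\tau)\lesssim\frac{\log n}r\,e^{-(1+\eta)L}=\rho^2e^{-\eta L}\log n=o(h_n^2).
\]

Now let $m$ be the largest element of $\mathcal M$ with $m\le n\tau$. Let $D\in\{D_1,D_2\}$, $N=m+D\ge\delta n$ and $\beta=b/n$. By Lemma~\ref{l:G}.iii, Lemma~\ref{l:gram} applies with $\ell\asymp nr$. In particular $F=o(\ell)$. The vector $(g_\theta(i/n))_{i\le N}$ equals
\[
(as_m+\beta u_m)-\beta(n\tau-m)s_m+f,
\]
where $f$ is supported on $m<i\le n\tau$ and $\|f\|^2\le F(|a|+|\beta|F)^2$. After applying $\Pp$, the last two terms have squared norm $\mathcal O(\beta^2F^2\ell+a^2F)=o(a^2\ell+\beta^2\ell^3)$. By Lemma~\ref{l:gram} they are negligible against the first term. The same lemma gives, uniformly over $\Theta_\nu$,
\[
\|\Pp(as_m+\beta u_m)\|^2\ge(1-o(1))\,\En(D/n,N/n)\ge(1-o(1))\,\En(D/n,\delta).
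\]
Hence $T(m,D)\ge(1-o(1))\En(D/n,\delta)^{1/2}-\chi$, where $\chi^2$ has the $\chi^2_2$ distribution.

We have $\En(D_1/n,\delta)\ge2(1+2\eta)L$, so the test with lag $D_1$ fails with probability $o(1)$. We have $\En(D_2/n,\delta)\ge32L$, so the test with lag $D_2$ fails with probability at most $\P(\chi^2\ge8L)=e^{-4L}=o(h_n^2)$. The risk is thus at most $(D_1/n)^2+o(1)(D_2/n)^2+o(h_n^2)$.
\end{proof}

Both online lower bounds use the following criterion. The \emph{mean vector} of $(q,\theta)$ at time $N$ is $((q+g_\theta)(i/n))_{i\le N}$.

\begin{lemma}\label{l:lb}
Let $\mathcal Q$ be a class of trends containing $0$, and fix $\tau^*\in(\delta,1-\delta)$. Let $d$, $E$ and $\varphi$ be positive sequences with $d\to0$, $nd\to\infty$ and
\begin{equation}\label{eq:crit}
d^3\varphi\exp\bigl(E/2+x\sqrt E\bigr)\to0\qquad\text{for every }x>0 .
\end{equation}
Suppose that for each integer $N\in[\delta n+4nd,\tau^*n]$ there is a nonempty finite family $(q_j,\theta_j)\in\mathcal Q\times\Theta_\nu$ with $d\le N/n-\tau_j\le2d$. Suppose further that its mean vectors $v_j$ at time $N$ satisfy $\|v_j\|^2\le E$, and that $\ip{v_j}{v_k}>1$ for at most a fraction $\varphi$ of all ordered pairs $(j,k)$. Then the online minimax risk over $\mathcal Q\times\Theta_\nu$ is at least $(1-o(1))d^2$.
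\end{lemma}

\begin{proof}
Suppose that, along a subsequence, some detector has maximal risk at most $(1-\epsilon)d^2$, with $\epsilon>0$ fixed. Let $\P_0$ correspond to $q=0$ and a change at $1-\delta$. Under $\P_0$ the observations up to time $\tau^*n$ are pure noise, and Markov's inequality gives $\P_0(\hat\tau\le\tau^*)\lesssim d^2$. Among the events $\mathcal A_N=\{N-3nd\le n\hat\tau\le N\}$ there are $\gtrsim1/d$ disjoint ones. So one of them has $\P_0(\mathcal A_N)\lesssim d^3$.

Fix this $N$, and let $\P_j$ correspond to $(q_j,\theta_j)$. By Markov's inequality,
\[
\P_j(\mathcal A_N)\ge\P_j(|\hat\tau-\tau_j|\le d)\ge\epsilon .
\]
Because $n\hat\tau$ is a stopping time, $\mathcal A_N$ depends only on $X=(X_1,\dots,X_N)$. The likelihood ratio of $\P_j$ to $\P_0$ for $X$ is $V_j=\exp(\ip{v_j}X-\|v_j\|^2/2)$.

Let $x>0$ be such that a standard Gaussian variable exceeds $x$ with probability at most $\epsilon/2$. Put $U=\exp(E/2+x\sqrt E)$ and $\tilde V_j=V_j\I(V_j\le U)$. Then $\P_j(V_j>U)\le\epsilon/2$ and
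\[
\E_0[\tilde V_j\tilde V_k]\le\min\bigl\{e^{\ip{v_j}{v_k}},\,U\bigr\}.
\]
For the average $\bar V$ of the $\tilde V_j$, the Cauchy--Schwarz inequality gives
\[
\frac{\epsilon^2}4\le\bigl(\E_0[\bar V\,\I(\mathcal A_N)]\bigr)^2\le\P_0(\mathcal A_N)\,\E_0[\bar V^2]\lesssim d^3(e+\varphi U).
\]
The right side tends to zero by \eqref{eq:crit}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $\epsilon\in(0,1/4)$, and put $d=(1-2\epsilon)h_n$ and $D=\lfloor(1-\epsilon)nh_n\rfloor$. Then $nd\le D\le2nd$ for large $n$. By Lemma~\ref{l:G}.ii there are $\tau^*\in(\delta,1-\delta)$ and $\eta\in(0,1/2)$ with
\[
\En\bigl((1-\epsilon)h_n,\tau^*\bigr)\le2(1-2\eta)L .
\]
Put $E=2(1-\eta)L$. Given $N$ and $\theta$, let $g=(g_\theta(i/n))_{i\le N}$. We choose $q$ to be minus the least squares polynomial fit to $g$, so that the mean vector is $\Pp g$. By passing to subsequences, it suffices to treat two cases.

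\emph{Case 1: $p^2r$ is bounded.} Here $h_n\asymp r$, and $z=2p\sqrt{D/N}$ is bounded. We use one alternative, with $\tau=(N-D)/n$. Choose $(a,b)$ so that $x=(a,bD/n)^\top$ minimizes $x^\top G(z)x$, subject to $a=\delta$ if $\nu=0$ and to $b=\delta$ if $\nu=1$. If $\nu=1$, then $a=\mathcal O(D/n)\to0$. So $\theta\in\Theta_\nu$ in both cases. By Lemma~\ref{l:gram}, $\|\Pp g\|^2\sim\En(D/n,N/n)$, and hence $\|\Pp g\|^2\le E$ for large $n$. We take $\varphi=1\asymp r/h_n$.

\emph{Case 2: $p^2r\to\infty$.} Here $h_n\asymp p^2r^2$, $z\to\infty$ and $DN/p^2\asymp(nr)^2$. We use all $\tau=m/n$ with integer $m$ and $nd\le N-m\le D$. There are $\asymp nh_n$ of these. Take $(a,b)=(\delta,0)$ if $\nu=0$ and $(a,b)=(0,\delta)$ if $\nu=1$. The mean vectors are $v_m=\delta\Pp s_m$ and $v_m=(\delta/n)\Pp u_m$, respectively. Since $G_{\nu\nu}\sim\Psi_\nu$ at infinity, Lemma~\ref{l:gram} gives $\|v_m\|^2\le E$ for large $n$. By Lemma~\ref{l:frame}, for each $k$,
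\[
\sum_m\ip{v_m}{v_k}^2\lesssim n^{-2\nu}(nr)^{2\nu+2}E\asymp nr\log^2n .
\]
So we can take $\varphi\asymp(r/h_n)\log^2n$.

In both cases $d^3\varphi\lesssim r\rho^2\log^2n=e^{-L}\log^2n$. The quantity in \eqref{eq:crit} is therefore $\mathcal O\bigl(e^{-\eta L+x\sqrt{2L}}\log^2n\bigr)$, which tends to zero. Lemma~\ref{l:lb} gives $R_\nu(n,p)\ge(1-o(1))(1-2\epsilon)^2h_n^2$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In case~i we have $\rho\asymp r$, so $L\sim(3/\kappa)\log n$. Substitute $h_n=xr$ in \eqref{eq:hn}, and use that $\Psi_\nu$ decreases strictly from $1/(4\kappa)$. In case~ii, $p^2h_n\to\infty$, and we insert $\Psi_\nu(z)\sim(2/z)^\kappa/(\pi\kappa)$ in \eqref{eq:hn}.

For iii, suppose that $R_\nu(n,p)\to0$ along a subsequence. Choose $\epsilon_n\to0$ so slowly that $\epsilon_n/r\to\infty$ and $R_\nu(n,p)=o(\epsilon_n^4)$. Put $p'=\lfloor\epsilon_n/r\rfloor$, which is at most $p$ for large $n$. Then $R_\nu(n,p)\ge R_\nu(n,p')\gtrsim\epsilon_n^4$ by Theorem~\ref{th:lower}, a contradiction. The general rate follows because every subsequence has a further subsequence covered by i, ii or iii.
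\end{proof}

\subsection{The offline rate}

\begin{proof}[Proof of Theorem~\ref{th:off}]
For the lower bound take $q=0$ and $d=n^{-1/\kappa}$. For a jump, compare $\theta=(\frac12,\delta,0)$ with $(\frac12+d,\delta,0)$. For a kink, compare $(\frac12,0,\delta)$ with $(\frac12+d,\delta d,\delta)$. In both cases the mean vectors are at distance $\mathcal O(1)$, so Le Cam's two-point bound gives risk $\gtrsim d^2$.

For the upper bound we may assume $p=\lfloor c/r\rfloor$. Let $N=n$ and $m=\lfloor n\tau\rfloor$. The vector $g=(g_\theta(i/n))_{i\le n}$ equals $\alpha s_m+\beta u_m$, with $\beta=b/n$ and $|\alpha-a|\le|\beta|$. Lemma~\ref{l:bulk} applies with $\sigma\asymp p/n$.

For a power of two $w$, consider the blocks $I_j=((j-1)w,jw]$ and the contrasts
\[
Z_{w,j}(f)=\sum_{i\in I_j}\bigl(f(i-w)-2f(i)+f(i+w)\bigr).
\]
We only use those $j$ for which $I_{j-1}\cup I_j\cup I_{j+1}\subset[\delta n/2,(1-\delta/2)n]$. Put $S_w=|\alpha|w+|\beta|w^2$. On $\Theta_\nu$ we have $S_w^2/w\ge\delta^2w^\kappa n^{-2\nu}$. Let $W$ be the power of two in $[Knr,2Knr)$, with $K$ a large constant, and let $w\le W$. We study the three parts of $\Pp X=g-\Pi g+\Pp\varepsilon$.

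\emph{Signal.} Let $m\in I_{j_0}$. Then $Z_{w,j}(g)=0$ unless $|j-j_0|\le1$. The three remaining values sum to $\beta w^2$. Also
\[
2Z_{w,j_0-1}(g)+Z_{w,j_0}(g)=\sum_{i\in I_{j_0+1}}g(i),
\]
which differs from $\alpha w$ by at most $2|\beta|w^2$. Hence $\max_j|Z_{w,j}(g)|\ge S_w/12$.

\emph{Bias.} $Z_{w,j}(f)$ is a combination of the values $\Delta^2f(i)$ on the three blocks, with weights in $[0,w^2]$. By \eqref{eq:second} and \eqref{eq:low}, if $w\sigma\le1$,
\[
|Z_{w,j}(\Pi g)|\lesssim w^{5/2}n^{-2}\|A\Pi g\|\lesssim w^{5/2}\bigl(|\alpha|\sigma^{3/2}+|\beta|\sigma^{1/2}\bigr)\le(w\sigma)^{1/2}S_w .
\]
The constants depend only on $\delta$, and $W\sigma\lesssim Kc$. Given $K$, choose $c$ so that this bias is at most $S_w/50$.

\emph{Noise.} $Z_{w,j}(\Pp\varepsilon)$ is centred Gaussian with variance at most $6w$. It exceeds $S_w/50$ in absolute value with probability at most $2\exp(-c'w^\kappa n^{-2\nu})$, where $c'=c'(\delta)>0$.

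At scale $W$, maximize $|Z_{W,j}(\Pp X)|$ over all $j$ and record $jW$. Then, for $w=W/2,W/4,\dots,1$, maximize $|Z_{w,j}(\Pp X)|$ over those $j$ for which $jw$ is within $6w$ of the previous record, and record $jw$. Let $\hat m$ be the last record.

Call scale $w$ successful if $|j-j_0|\le1$ for the maximizer. Its record is then within $2w$ of $m$. If scale $2w$ is successful, the candidates at scale $w$ include $j_0-1,j_0,j_0+1$, and they all belong to the deterministic set $\{j:|jw-m|\le10w\}$. Since $1/12-1/25>1/25$, scale $w$ is then successful unless one of at most $21$ noise terms exceeds $S_w/50$. In the same way, scale $W$ fails with probability at most $2n\exp(-c'K^\kappa\log n)$, which is at most $n^{-2}$ for large $K$. If the first failure occurs at a scale $w<W$, then $|\hat m-m|\le16w$. Summing over powers of two,
\[
\E[(\hat m-n\tau)^2]\lesssim1+\sum_ww^2\exp\bigl(-c'w^\kappa n^{-2\nu}\bigr)\lesssim n^{4\nu/\kappa}.
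\]
The risk of $\hat m/n$ is thus $\mathcal O(n^{4\nu/\kappa-2})=\mathcal O(n^{-2/\kappa})$.
\end{proof}

\subsection{Bounded trends}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
Put $\rho'=r+pBr^2$, which tends to zero. We use Bernstein's growth estimate \citep[Chapter~4]{DL93}: a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $|x+\sqrt{x^2-1}|^k$ at any complex $x$, where the root is chosen to make the modulus at least $1$.

\emph{Upper bound.} Let $w=\delta B/(20p)$ and $t\in[\delta/2,1-\delta/2]$. The growth estimate gives $|q|\le e^{B+Cpw}\le e^{C'B}$ on the complex disc of radius $2w$ around $t$. By Cauchy's estimates, the Taylor polynomial of $q$ at $t$ of a suitable degree $p'\asymp B$ approximates $q$ on $[t-w,t]$ to within $1/n$.

Modify the detector \eqref{eq:det} as follows. Use the single lag $D=\lceil\Lambda n\rho'\rceil$ with $\Lambda\ge1$, compute $T(m,D)$ with degree $p'$ from the latest $N=\lfloor nw\rfloor$ observations, and stop when $T(m,D)^2\ge10\log n$. The trend changes each statistic by at most $n^{-1/2}$. The false alarm probability is therefore $\mathcal O(n^{-2})$.

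For fixed $\Lambda$ we have $D/N\asymp pr/B+p^2r^2\to0$. So Lemma~\ref{l:gram} applies, and with constants independent of $\Lambda$,
\[
\ell\asymp\frac{\Lambda n\rho'}{1+\sqrt{\Lambda pB\rho'}}\gtrsim\sqrt\Lambda\,nr .
\]
As in the proof of Theorem~\ref{th:upper}, at the largest $m\in\mathcal M$ with $m\le n\tau$ the projected signal has squared norm $\gtrsim\sqrt\Lambda\log n$. For large $\Lambda$ this test fails with probability $\mathcal O(n^{-2})$. The risk is $\mathcal O(\rho'^2)$.

\emph{Lower bound.} Let $c>0$ be a small constant. First apply Lemma~\ref{l:lb} with $d=cr$ and a single alternative with $q=0$, $\tau=N/n-d$ and $(a,b)=(\delta,0)$ or $(0,\delta)$. Then $E\asymp c^\kappa\log n$ and $\varphi=1$, so \eqref{eq:crit} holds for small $c$ and the risk is $\gtrsim r^2$.

We may therefore assume that $pBr\to\infty$. Put $d=c\,pBr^2$ and $\varrho=\sqrt c\,r$, so that $\varrho=o(d)$ and $n\varrho\to\infty$. The implied constants below do not depend on $c$. Fix $N$ as in Lemma~\ref{l:lb}, put $t=N/n$, and let $y_0$ be a design point with $5d/4\le t-y_0\le7d/4$. We construct a polynomial that is concentrated at scale $\varrho$ around $y_0$ on $[0,t]$ and is not too large on $[t,1]$.

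Let $k=\lfloor B/20\rfloor$ and $k'=4\lceil B\rceil$. Let $M$ be the largest odd integer with $(M-1)k'\le p/2$, and put $w=64/M$. Then $M\asymp p/B$ and $d/w\to0$. Write $y=t-w\sin^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$, and let $\vartheta_0$ correspond to $y_0$. We have $\vartheta_0\asymp\sqrt{d/w}$, and hence $k\vartheta_0\to\infty$ and $w\vartheta_0/k\asymp\varrho$. With the Chebyshev polynomial $T_M$, define
\[
P(y)=\sum_{\pm}\Bigl(\frac{\sin(k(\vartheta\pm\vartheta_0)/2)}{k\sin((\vartheta\pm\vartheta_0)/2)}\Bigr)^8,\qquad
S(y)=\Bigl(\frac{T_M(y-y_0)}{M(y-y_0)}\Bigr)^{k'} .
\]
As an even trigonometric polynomial in $\vartheta$, $P$ is a polynomial in $y$ of degree at most $4k$. Since $M$ is odd, $S$ is a polynomial of degree at most $p/2$. Thus $PS$ has degree at most $p-2$ for large $n$.

For $y\in[t-w,t]$ we have
\[
|y-y_0|\le\frac w4|\vartheta-\vartheta_0|(\vartheta+\vartheta_0)\lesssim\varrho\bigl(1+k|\vartheta-\vartheta_0|\bigr)^2,
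\]
and therefore
\[
0\le P(y)\lesssim\bigl(1+k|\vartheta-\vartheta_0|\bigr)^{-8}\lesssim\bigl(1+|y-y_0|/\varrho\bigr)^{-4}.
\]
The set $|\vartheta-\vartheta_0|\le1/k$ corresponds to an interval of length $\asymp\varrho$ around $y_0$. On it, $P\gtrsim1$ and $S\ge1-\mathcal O(k'M^2\varrho^2)\to1$.

For $y\in[0,1]$ put $Y=|y-y_0|/w$. The growth estimate gives $|P(y)|\le2(4+4Y)^{4k}$, and $0\le S(y)\le\min\{1,(64Y)^{-k'}\}$. If $Y\le1/2$, then $|PS|\le2\cdot6^{4k}$. If $Y\ge1/2$, which includes all $y<t-w$, then $|PS|\le2(12/64)^{k'}\le2n^{-12}$. Consequently $\int_0^tPS\asymp\varrho$, and the polynomial $\mathcal K=PS/\int_0^tPS$ satisfies
\begin{equation}\label{eq:K}
|\mathcal K(y)|\lesssim\varrho^{-1}\bigl(1+|y-y_0|/\varrho\bigr)^{-4}\ \text{ on }[0,t],\qquad
|\mathcal K|\le n\,6^{4k}\le e^B\ \text{ on }[0,1].
\end{equation}

Now put
\[
\tau=\int_0^ty\,\mathcal K(y)\,dy=y_0+\mathcal O(\varrho),\qquad q(y)=-\delta\int_0^y(y-x)^\nu\mathcal K(x)\,dx,
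\]
and take $(a,b)=(\delta,0)$ if $\nu=0$ and $(a,b)=(0,\delta)$ if $\nu=1$. Then $q\in\mathcal P_p$, $|q|\le e^B$ on $[0,1]$, and $d\le t-\tau\le2d$. For $y\le\tau$ we have $q+g_\theta=q$. For $\tau<y\le t$ we have
\[
(q+g_\theta)(y)=\delta\int_y^t(y-x)^\nu\mathcal K(x)\,dx .
\]
By \eqref{eq:K}, $|(q+g_\theta)(y)|\lesssim\varrho^\nu(1+|y-y_0|/\varrho)^{-2}$ on $[0,t]$. The mean vectors $v,v'$ for two centres $y_0,y_0'$ thus satisfy
\[
|\ip v{v'}|\lesssim n\varrho^\kappa\bigl(1+|y_0-y_0'|/\varrho\bigr)^{-2},\qquad n\varrho^\kappa=c^{\kappa/2}\log n .
\]
Let $y_0$ range over all $\asymp nd$ admissible design points. In Lemma~\ref{l:lb} we can take $E=C\sqrt c\log n$ and $\varphi=C\varrho\sqrt{\log n}/d$. Then $d^3\varphi\lesssim r\sqrt{\log n}\lesssim n^{-1/4}$, so \eqref{eq:crit} holds for small $c$. The minimax risk is at least $(1-o(1))c^2(pBr^2)^2$.
\end{proof}

\section{Discussion}\label{s:dis}

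For unrestricted polynomial baselines, the rates of \citet{HLM25} extend exactly to degrees of order $(n/\log n)^{1/2}$ for jumps and $(n/\log n)^{1/6}$ for kinks. Beyond that, the online rate is $p^2r^2$ until consistency is lost at $p\asymp1/r$, while the offline rates persist up to $p=c/r$. The near agreement of online and offline rates in segmented linear regression thus depends on the baseline being rigid.

Theorem~\ref{th:bounded} indicates a remedy. If the size of the trend is bounded by a known $e^B$, one should fit a polynomial of degree of order $B$ on a recent window of length of order $B/p$, even though the global polynomial model is correct.

Several restrictions remain. The two segments in \eqref{eq:model} differ by a linear function. Our lower bounds carry over to every larger class, such as unrelated polynomials on the two segments, but our upper bounds do not. The detector that attains the exact constant uses $\delta$ and the type of the change. Unlike FLOC, it does not run in constant time and memory when $p$ grows. For bounded trends we have found the rate but not the constant, and we have not treated $B<2\log n$.

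\end{document}
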